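# The Optimal Average Code Length of tANS with Mismatched Symbol Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tabled variant of Asymmetric Numeral Systems (tANS) allots $Nq_s$ of its $N$ states to each symbol $s$. For an i.i.d. source $p\neq q$, the known bounds on its average code length contain the relative entropy $D(p\|q)$. We show that this term is not inherent if the table may be chosen for $p$. For fixed positive $p$ and $q$, the least average code length over all bijective tables converges to $\max\{H(p),\sum_s p_s\lfloor\log_2(1/q_s)\rfloor\}$ as $N\to\infty$. We find the exact order of convergence when $q$ is not dyadic and some $p_s$ exceeds $q_s$ rounded up to a power of two. For order-preserving tables a loss remains, but it is cubic rather than quadratic in $p-q$, for almost every $p$, all $q$ close to $p$, and large $N$.

## 1. Introduction

A tANS code [2] is designed in two steps. First, $N=2^R$ states are divided into symbol counts $N_s=Nq_s$. Then a table $\tilde C$ with these counts is chosen. For an i.i.d. source $p$, Yamamoto and Iwata [1] prove that the average code length $L$ of every table is less than $H(p)+D(p\|q)+1$. They also present the bound

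$$L\le H(p)+D(p\|q)+c/N \tag{1}$$

for tables whose stationary distribution exceeds $Q^*(x)=\lg\frac{x+1}{x}$ by at most $c/N^2$. Kosolobov [3] proves a bound of the form (1) for an explicit table. Convergence to the entropy is known when the counts follow the source [4][5], and $D(p\|q)$ is the usual criterion for choosing the counts [6].

However, Duda [7] observed numerically that a table tuned to $p$ can lose less than $D(p\|q)$. Methods of searching for good tables are given in [8]–[10]. To our knowledge, it has not been determined how much of $D(p\|q)$ a table can remove.

In this paper, we answer this question. Fix $p$ and $q$, and let $L_N$ be the least average code length over all tables as defined in [1], that is, over arbitrary bijections. Put

$$\ell_s=\lfloor\lg(1/q_s)\rfloor,\qquad \bar\ell=\sum_sp_s\ell_s,\qquad w_s=2^{\ell_s}p_s.$$

We prove that

$$\lim_{N\to\infty}L_N=\max\{H(p),\bar\ell\}. \tag{2}$$

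Thus the mismatch costs nothing in the limit whenever $\bar\ell\le H(p)$. If $q$ is dyadic, every table has $L=\bar\ell=H(p)+D(p\|q)$. For every other $q$, we prove that $E_N=L_N-\max\{H(p),\bar\ell\}$ is nonnegative and satisfies

$$E_N=\Theta\big(N^{-|1-1/\beta|}\big)\quad\text{if }\max_sw_s>1\text{ and }\bar\ell\ne H(p), \tag{3a}$$

$$E_N=\frac{V+o(1)}{2\lg N}\quad\text{if }\bar\ell=H(p), \tag{3b}$$

$$E_N=O(N^{-1})\quad\text{if }\max_sw_s\le1, \tag{3c}$$

$$E_N=O(N^{-2})\quad\text{if }p_s,q_s\in(2^{-\ell_s-1},2^{-\ell_s})\text{ for all }s. \tag{3d}$$

Here $V=\sum_sp_s(\lg w_s)^2$, and $\beta$ is the positive root other than $1$ of $\sum_sp_sw_s^{\beta-1}=1$. Cases (3a)–(3c) are exhaustive, and (3d) is a subcase of (3c).

Duda's tables are order-preserving, which means that each $\tilde C(s,\cdot)$ is increasing. Let $L_N^\uparrow$ be the optimum in this class, and let $\delta=\max_s|p_s-q_s|$. While $D(p\|q)$ has order $\delta^2$, we prove that

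$$c_1\delta^3\le L_N^\uparrow-H(p)\le c_2\delta^3\qquad(0<\delta\le\delta_0), \tag{4}$$

where $c_1,c_2,\delta_0>0$ depend only on $p$. The upper bound holds for every non-dyadic $p$ and $N\ge\delta^{-2}$. The lower bound holds for Lebesgue-almost every $p$ and every $N$.

We derive lower bounds for arbitrary tables in Section 2, and construct tables that complete the proof of (2) and (3a)–(3d) in Section 3. Order-preserving tables are treated in Section 4.

Throughout, the alphabet $\mathcal S$ has size $\sigma\ge2$, all $p_s$ and $q_s$ are positive, and $N$ runs over the powers of two for which all $Nq_s$ are integers. A distribution is *dyadic* if all its probabilities are powers of two. We write $\lg=\log_2$, and $\|t\|$ is the distance from $t$ to $\mathbb Z$. The notation $A\lesssim A'$ means $A=O(A')$, and $\asymp$ means that both directions hold. Implied constants may depend on $p$ and $q$ in Sections 2 and 3, where $N$ is large in asymptotic statements. In Section 4 they depend only on $p$. We also put

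$$\Delta=L-H(p),\qquad\alpha_s=\lg(1/p_s),\qquad\varphi(j)=\sum_sp_se^{2\pi ij\alpha_s}.$$

If $p$ is not dyadic, then $\varphi(j)\ne1$ for every integer $j\ge1$. Indeed, $\varphi(j)=1$ would make every $p_s$ an integer power of $2^{1/j}$. Since $1,2^{1/j},\dots,2^{(j-1)/j}$ are linearly independent over $\mathbb Q$, the equation $\sum_sp_s=1$ would then force $p$ to be dyadic.

## 2. tANS with an arbitrary table

### 2.1 Encoding and decoding procedures of tANS [1][2]

Let $\mathcal X=\{N,\dots,2N-1\}$, $\mathcal Y_s=\{N_s,\dots,2N_s-1\}$, and $k(s,x)=\lfloor\lg(x/N_s)\rfloor$.

**A. Definition of encoding and decoding functions.** A *table* $\tilde C$ is a bijection from the $N$ pairs $(s,y)$, $y\in\mathcal Y_s$, onto $\mathcal X$. Its inverse is $\tilde D$, and $\mathcal X_s=\tilde C(s,\mathcal Y_s)$.

**B. Encoding algorithm.** Start from some $x_T\in\mathcal X$. For $t=T,\dots,1$, output the lowest $k_t=k(s_t,x_t)$ bits $b_t$ of $x_t$, and move to $x_{t-1}=\tilde C(s_t,\lfloor x_t/2^{k_t}\rfloor)$. Send $x_0b_1\cdots b_T$.

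**C. Decoding algorithm.** For $t=1,\dots,T$, compute $(s_t,y)=\tilde D(x_{t-1})$, read $k_t=R-\lfloor\lg y\rfloor$ bits $b_t$, and move to $x_t=2^{k_t}y+b_t$.

The *block* $I_{s,y}$ is the set of states whose binary expansion begins with that of $y$. For each $s$, the blocks are intervals that partition $\mathcal X$, and the one containing $x$ has size $2^{k(s,x)}$. We regard blocks of different symbols as distinct. A distribution $Q$ on $\mathcal X$ is stationary for the encoder if and only if

$$Q(\tilde C(s,y))=p_sQ(I_{s,y})\quad\text{for all }(s,y). \tag{5}$$

The average code length is $L=\sum_{s,x}p_sQ(x)k(s,x)$, and $L_N$ is its minimum over all $(\tilde C,Q)$ satisfying (5).

Put $u_s=2^{\ell_s+1}q_s\in(1,2]$. Then $k(s,x)=\ell_s+\chi_s(x)$, where $\chi_s(x)=\mathbf 1[x\ge u_sN]$. If $q$ is dyadic, all $\chi_s$ vanish and (2) is immediate. In the rest of Sections 2 and 3, we assume that $q$ is not dyadic. Then

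$$K=\sum_s2^{-\ell_s}\in(1,2),\qquad \tau=\min_su_s-1\in(0,1).$$

Let $m=\tau N$ and $\mathcal X^+=\{x\in\mathcal X:x\ge N+m\}$. This is the set on which some $\chi_s$ equals $1$, so

$$0\le L-\bar\ell=\sum_{s,x}p_sQ(x)\chi_s(x)\asymp Q(\mathcal X^+). \tag{6}$$

### 2.2 Average code length of an arbitrary table

The function $\Phi(b)=\sum_sp_sw_s^{b-1}$ satisfies

$$\Phi(0)=K>1,\qquad\Phi(1)=1,\qquad\Phi'(1)=(\bar\ell-H(p))\ln2.$$

In particular, the $w_s$ are not all $1$, and $\Phi$ is strictly convex. If $\max_sw_s\le1$, then $\bar\ell<H(p)$. If $\max_sw_s>1$, then $\Phi(b)\to\infty$ as $b\to\infty$. In that case the second root of $\Phi=1$ satisfies $\beta>1$ when $\bar\ell<H(p)$, and $0<\beta<1$ when $\bar\ell>H(p)$.

**A. Variation of $Q$ inside blocks.** For a block $I$ with $Q(I)>0$ and a fixed exponent $b>0$, define

$$a_I=\frac{Q(I)}{|I|},\qquad z_x=\frac{Q(x)}{a_I}\ \ (x\in I),\qquad v_I=\sum_{x\in I}(z_x-1)^2,\qquad J_b=\sum_Ia_I^bv_I.$$

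Sums over $I$ run over all such blocks, and $s$ denotes the symbol of $I$. We have $\sum_{x\in I}(z_x-1)=0$ and $0\le z_x\le B$, where $B=\max_s2^{\ell_s+1}$. By (5), every function $g$ with $g(0)=0$ satisfies

$$\sum_xg(Q(x))=\sum_Ig(p_s|I|a_I). \tag{7}$$

Taking $g(t)=t\lg t$ and rearranging, we obtain

$$\Delta=\sum_Ip_sa_I\sum_{x\in I}z_x\lg z_x\asymp J_1, \tag{8}$$

because $z\ln z-z+1\asymp(z-1)^2$ on $[0,B]$. From (6) and (8), $E_N\ge0$.

In case (3a), we next take $g(t)=t^\beta$. Since $p_s^\beta|I|^{\beta-1}=p_sw_s^{\beta-1}2^{(\beta-1)\chi_s(x)}$ for $x\in I$,

$$\begin{aligned}
\sum_Ip_s^\beta|I|^{\beta-1}a_I^\beta\sum_{x\in I}(z_x^\beta-1)
&=\sum_{s,x}p_sw_s^{\beta-1}2^{(\beta-1)\chi_s(x)}Q(x)^\beta-\sum_xQ(x)^\beta\\
&=(2^{\beta-1}-1)\sum_{s,x}p_sw_s^{\beta-1}\chi_s(x)Q(x)^\beta,
\end{aligned}$$

where the first equality uses (7) and the second uses $\Phi(\beta)=1$. On $[0,B]$ we have $(z^\beta-1-\beta(z-1))/(\beta-1)\asymp(z-1)^2$. Dividing by $\beta-1$ therefore gives

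$$J_\beta\asymp\sum_{x\in\mathcal X^+}Q(x)^\beta. \tag{9}$$

Finally, suppose that $w_s>1$. Let $I$ be the block of $s$ that contains a state of the largest probability $Q_{\max}$. By (5), $w_sa_I\le p_sQ(I)\le Q_{\max}$. Hence $v_I\ge(w_s-1)^2$, while $a_I\ge Q_{\max}/B$. This shows that

$$J_b\gtrsim Q_{\max}^b\quad\text{and}\quad\Delta\gtrsim Q_{\max}\qquad\text{if }\max_sw_s>1. \tag{10}$$

**B. Lower bound in (3a).** If $\beta>1$, then (6), Hölder's inequality and (8)–(10) give

$$N^{1-\beta}(L-\bar\ell)^\beta\lesssim\sum_{x\in\mathcal X^+}Q(x)^\beta\asymp J_\beta\le Q_{\max}^{\beta-1}J_1\lesssim\Delta^\beta.$$

Since $L-\bar\ell\ge H(p)-\bar\ell>0$, we obtain $\Delta\gtrsim N^{-(1-1/\beta)}$.

If $\beta<1$, Hölder's inequality is reversed, and

$$N^{1-\beta}(L-\bar\ell)^\beta\gtrsim J_\beta\ge J_1\asymp\Delta\ge\bar\ell-H(p)>0.$$

Hence $L-\bar\ell\gtrsim N^{-(1/\beta-1)}$.

**C. Lower bound in (3b).** Let $\bar\ell=H(p)$. Then $\max_sw_s>1$ and $0<\Delta\le1$. Draw $(S,X)$ from $p\times Q$. Let $I$ be the block of $S$ containing $X$, and let $X'$ be the next state. Define

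$$W=-\lg Q(X),\qquad\xi=-\lg w_S,\qquad\chi=\chi_S(X),\qquad\varepsilon=\lg\frac{Q(X)}{a_I}.$$

By (5), $-\lg Q(X')=W+\xi-\chi+\varepsilon$, and this variable has the same distribution as $W$. The variable $\xi$ is independent of $W$, with mean $0$ and variance $V$. Also $\mathrm E[\chi^2]=\mathrm E[\chi]=\Delta$ by (6), and $\mathrm E[\varepsilon^2]\lesssim J_1\lesssim\Delta$ because $z(\lg z)^2\lesssim(z-1)^2$ on $[0,B]$. Equating second moments gives

$$\mathrm E[W\chi]=V/2+\mathrm E[W\varepsilon]+O(\sqrt\Delta).$$

Since $W=\lg(1/a_I)-\varepsilon$, this becomes

$$\mathrm E[W\chi]=V/2+A+O(\sqrt\Delta),\qquad 0\le A\lesssim J_{1/2}, \tag{11}$$

where $A=\sum_Ip_sa_I\lg(1/a_I)\sum_{x\in I}z_x\lg z_x$.

As $\mathrm E[\chi/Q(X)]\le N$, Jensen's inequality gives $\mathrm E[W\chi]\le\Delta\lg(N/\Delta)$. Hence $\Delta\lg N\ge V/2-O(\sqrt\Delta)$. Therefore $\Delta\ge(V-o(1))/(2\lg N)$, uniformly over all tables.

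**Remark 1.** The equation $\Phi(\beta)=1$ is the classical Cramér–Lundberg equation for the random walk with steps $\lg w_S$. Outside $\mathcal X^+$, the quantity $\lg Q(x_t)$ follows this walk, apart from the averaging inside blocks.

## 3. Sorted tANS

### 3.1 Construction of sorted tables

We call $(\tilde C,Q)$ *sorted* if it satisfies (5) and $Q$ is nonincreasing. The idea of sorting states by their stationary probabilities is due to Dubé and Yokoo [8], who use it as an iterative heuristic; see also [7]. We use an exact fixed point, and we allow the order within each $\mathcal Y_s$ to change.

**A. Existence.** Map each nonincreasing distribution $Q$ to the list of the $N$ numbers $p_sQ(I_{s,y})$ in nonincreasing order. This is a continuous map of a compact convex set into itself, so it has a fixed point by Brouwer's theorem. Let $\tilde C(s,y)$ be the position of $(s,y)$ in the list at the fixed point, numbered from $N$. Then $(\tilde C,Q)$ is sorted.

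**B. Positivity.** The function $x\mapsto\sum_s2^{-k(s,x)}$ is nonincreasing, has mean $1$ on $\mathcal X$, and equals $K>1$ at $x=N$. Hence, for $0<j<N$, more than $j$ blocks meet the first $j$ states. By (5), these states cannot be the support of $Q$. So every sorted $Q$ is positive, and every state is recurrent.

**C. Irreducibility.** Choose a sorted pair with the fewest recurrent classes, and suppose that it has a class $\mathcal A\ne\mathcal X$. Multiplying $Q$ on $\mathcal A$ by $t\in[0,1]$ and normalizing preserves (5). Take the least $t$ for which the result is nonincreasing. By paragraph B, $t>0$, so some $x\in\mathcal A$ and $x+1\notin\mathcal A$ now have equal probabilities.

Exchange the values $x$ and $x+1$ in the table. The pair is still sorted. Every state of $\mathcal A$ now reaches $x+1$, and every state in the former class of $x+1$ reaches $x$. The two classes have merged, which is a contradiction.

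Hence an irreducible sorted table exists. Its average code length does not depend on the choice of $x_T$.

### 3.2 Average code length of sorted tANS

Let $(\tilde C,Q)$ be sorted. For a block $I$, let $Q_I^+$ and $Q_I^-$ be the largest and smallest values of $Q$ on $I$, and put $t=Q_I^-/Q_I^+$. Then $v_I\le B^3(1-t)\lesssim1-t^b$, so $a_I^bv_I\lesssim(Q_I^+)^b-(Q_I^-)^b$. Since $Q$ is monotone, summing over the blocks of each symbol gives

$$J_b\lesssim Q_{\max}^b. \tag{12}$$

**A. Upper bound in (3a).** Let $Q_m=Q(N+m-1)$. At least $Km-\sigma$ blocks lie within the first $m$ states. By (5), their images have probability at least $Q_m\min_sw_s$, and at least $(K-1)m-\sigma\gtrsim N$ of these images lie in $\mathcal X^+$. Every state of $\mathcal X^+$ has probability at most $Q_m$. Hence

$$\sum_{x\in\mathcal X^+}Q(x)^\beta\asymp NQ_m^\beta\asymp N^{1-\beta}Q(\mathcal X^+)^\beta.$$

By (8), (10) and (12), $J_\beta\asymp Q_{\max}^\beta\asymp\Delta^\beta$. Combining these relations with (6) and (9), we obtain

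$$L-H(p)\asymp N^{1/\beta-1}(L-\bar\ell). \tag{13}$$

Both differences in (13) are bounded, so the upper bound in (3a) follows for $\beta>1$ and for $\beta<1$.

**B. Upper bound in (3b).** By (10) and (12), the term $A$ in (11) is $O(\sqrt\Delta)$. Since $Q\le1/m$ on $\mathcal X^+$, we have $\mathrm E[W\chi]\ge\Delta\lg m$. Hence $\Delta\lg(\tau N)\le V/2+O(\sqrt\Delta)$, which gives $\Delta\le(V+o(1))/(2\lg N)$.

**C. Proof of (3c).** Let $\max_sw_s\le1$. We show that

$$Q_{\max}\le2/m. \tag{14}$$

Suppose not, and let $n$ states have probability $Q_{\max}$. A block of size $2^{\ell_s+1}$ lies in $\mathcal X^+$, so its image has probability at most $2/m$. Each of the $n$ states is therefore the image of a block of size $2^{\ell_s}$ with $w_sa_I=Q_{\max}$. Such a block has $w_s=1$ and consists of states of probability $Q_{\max}$. Thus

$$n\le\sum_{s:w_s=1}n2^{-\ell_s}=n\sum_{s:w_s=1}p_s<n,$$

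a contradiction. Now (8), (12) and (14) give (3c). This completes the proof of (2).

**D. Proof of (3d).** Here $u_s<2$ and $\xi_s=-\lg w_s\in(0,1)$ for all $s$. In particular, $p$ is not dyadic. We construct a limiting profile of $Q$, prove that its logarithm is Lipschitz, and compare each sorted table with it.

For $u\in[1,2)$, put $\rho_N(u)=NQ(\lfloor Nu\rfloor)$ and $k_s(u)=\ell_s+\mathbf 1[u\ge u_s]$. Let $\rho_{N,s}$ be $\rho_N$ averaged over each rescaled block of $s$. By (14) and Helly's selection theorem, a subsequence of $\rho_N$ converges to a nonincreasing probability density $\rho\le2/\tau$. By monotonicity, $\rho_{N,s}\to\rho$ almost everywhere along this subsequence. Passing to the limit in (5), we obtain

$$\int_1^2g(\rho)\,du=\sum_s\int_1^22^{-k_s}g(p_s2^{k_s}\rho)\,du \tag{15}$$

for continuous $g$, and hence for bounded Borel $g$.

With $g=\mathbf 1_{(0,\infty)}$, the argument of Section 3.1.B shows that $\rho>0$ on $[1,2)$. Next take $g=\mathbf 1_{[0,t)}$ with $t=\min_sw_s\rho(u_s)>0$. Only points $u\ge u_s$ contribute to the right side of (15), and there $p_s2^{k_s}=2w_s>1$. So the measure of $\{\rho<t\}$ is at most $K/2<1$ times itself, and is zero. Thus $U=-\lg\rho$ is bounded and nondecreasing.

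Let $\mu$ be the distribution of $U$ under $\rho\,du$. By (15), $U+\xi_S-\mathbf 1[u\ge u_S]$ also has distribution $\mu$, where $S\sim p$ is independent of $u$. Hence $\int e^{2\pi ij\theta}d\mu$ is unchanged on multiplication by $\varphi(j)$, and it vanishes for every integer $j\ne0$. Therefore $\mu$ is uniform modulo $1$. It follows that $\mu$ has a density $f$ with $\sum_{n\in\mathbb Z}f(\theta+n)=1$, and that $U$ is strictly increasing. Null sets of $\theta$ are ignored from here on.

We now know that $\mu$ is stationary for the random map $\theta\mapsto\theta+\xi_S-\mathbf 1[\theta\ge U(u_S)]$. For each symbol $s$, this map is nondecreasing on every coset of $\mathbb Z$. The largest point of $\theta-\xi_s+\mathbb Z$ whose image is at most $\theta$ is

$$P_s\theta=\theta-\xi_s+\mathbf 1[\theta\ge\gamma_s],\qquad\gamma_s=U(u_s)+\xi_s-1.$$

Consequently, $G(\theta)=\sum_{n\ge0}f(\theta-n)$ satisfies

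$$G(\theta)=\sum_sp_sG(P_s\theta). \tag{16}$$

Let $\gamma^-=\min_s\gamma_s$ and $\gamma^+=\max_s\gamma_s$. The function $G$ is $0$ far to the left and $1$ far to the right. Every $P_s$ moves points below $\gamma^-$ down by $\xi_s$, and points of $[\gamma^+,\infty)$ up by $1-\xi_s$. Iterating (16) shows that $G=0$ below $\gamma^-$ and $G=1$ on $[\gamma^+,\infty)$. So $f(\theta)=G(\theta)-G(\theta-1)$ vanishes outside $[\gamma^-,\gamma^++1)$.

For $\theta$ in this interval, we apply the same maps to $\theta$ and $\theta-1$. Their distance remains a positive integer.

1. Apply a map with $\gamma_s=\gamma^-$ as long as the upper point is below $\gamma^+$. Afterwards the upper point lies in $[\gamma^+,\gamma^++1)$, and the lower point is below $\gamma^+$.
2. Apply a map with $\gamma_s=\gamma^+$ until the lower point is below $\gamma^-$. The upper point stays in $[\gamma^+,\infty)$.

The number of steps is at most a constant $n_0$, and the final values of $G$ are $1$ and $0$. Since $G$ is nondecreasing on cosets, (16) gives $f(\theta)\ge(\min_sp_s)^{n_0}$. Thus, for $1<u<u'<2$,

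$$U(u')-U(u)\lesssim\mu\big([U(u),U(u')]\big)=\int_u^{u'}\rho\lesssim u'-u,$$

so $U$ is Lipschitz.

Now take any large $N$ and any sorted pair. Give $\mathcal S\times[1,2)$ the probability measure $2^{-k_s(u)}du$. On this space, $p_s2^{k_s}\rho_{N,s}$ has the same distribution as $\rho_N$ under $du$, by (5). Likewise, $U+\alpha_s-k_s$ has the same distribution as $U$ under $du$, by (15). Since $\rho_N$ and $U$ are oppositely ordered, the Hardy–Littlewood rearrangement inequality gives

$$\int\rho_NU\le\sum_sp_s\int\rho_{N,s}\,(U+\alpha_s-k_s)=\sum_sp_s\int\rho_{N,s}U-\Delta.$$

Hence $\Delta\le\sum_sp_s\int(\rho_{N,s}-\rho_N)U$. Each rescaled block has length $O(1/N)$. On it, $\rho_{N,s}-\rho_N$ has integral zero and $U$ varies by $O(1/N)$. The block therefore contributes $O(N^{-2})$ times the oscillation of $\rho_N$ on it. For each $s$ these oscillations sum to at most $2/\tau$, and (3d) follows.

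**Remark 2.** Direct summation gives $\sum_xQ^*(x)k(s,x)=\lg(1/q_s)$. The hypothesis of (1) puts $Q$ within total variation distance $c/N$ of $Q^*$, so it also implies $L\ge H(p)+D(p\|q)-c/N$. By (2), if $p\ne q$ and $q$ is not dyadic, tables satisfying that hypothesis are not optimal for large $N$.

**Remark 3.** Let $\mathcal S=\{\mathsf a,\mathsf b\}$, $p=(2/3,1/3)$ and $q=(3/8,5/8)$. Then $H(p)\approx0.918$ and $H(p)+D(p\|q)\approx1.169$. Here $\beta=2$, so $L_N=H(p)+\Theta(N^{-1/2})$. For $N=8$, assign the states $8,\dots,15$ to

$$(\mathsf a,4),\ (\mathsf a,5),\ (\mathsf a,3),\ (\mathsf b,8),\ (\mathsf b,5),\ (\mathsf b,9),\ (\mathsf b,6),\ (\mathsf b,7).$$

This table is sorted with $Q=(72,36,30,24,18,12,10,5)/207$, and it already attains $L=67/69\approx0.971$.

## 4. Order-preserving tANS

In this section, every $\tilde C(s,\cdot)$ is increasing, $p$ is not dyadic, and $\delta>0$ is sufficiently small in terms of $p$.

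### 4.1 Encoding procedure viewed in forward order

For integers $N\le x\le2N$, put $n_s(x)=N_s+|\mathcal X_s\cap[N,x)|$. Interpolate linearly, and extend to $(0,\infty)$ by $n_s(2z)=2n_s(z)$. Then $n_s$ is nondecreasing and $1$-Lipschitz, and $\sum_sn_s(z)=z$. We also define

$$C_s\big(2^j(y+t)\big)=2^j\big(\tilde C(s,y)+t\big)\qquad(j\in\mathbb Z,\ y\in\mathcal Y_s,\ 0\le t<1).$$

Because the table is order-preserving, $n_s(C_s(z))=z$, and $n_s$ has slope $1$ immediately to the right of $C_s(z)$. Hence

$$C_s(z)<z'\iff z<n_s(z'). \tag{17}$$

Let $\kappa=k_1+\dots+k_T$. Induction on the encoding steps shows that $C_{s_1}\circ\dots\circ C_{s_T}(x_T)\in[2^\kappa N,2^{\kappa+1}N)$. Define $Z_0=N$ and $Z_t=n_{s_t}(Z_{t-1})$. Then (17) gives $2^\kappa Z_T\le x_T<2^{\kappa+1}Z_T$, so for every $x_T$,

$$|\kappa-\lg(N/Z_T)|<1. \tag{18}$$

Write $z=N2^{-\theta}$ and $r_s(\theta)=n_s(z)/z$. The distribution $r(\theta)$ has period $1$ and satisfies $r(0)=q$ and $r_s\ge q_s/2$. Moreover, $|r_s'|=|n_s'-r_s|\ln2\le1$. Put

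$$\varepsilon_s(\theta)=\lg\frac{p_s}{r_s(\theta)},\qquad d(\theta)=\sum_sp_s\varepsilon_s(\theta)=D(p\|r(\theta)).$$

Since $r_s\ge p_s/4$ for small $\delta$, we have

$$d\asymp\sum_s\varepsilon_s^2\asymp\max_s|r_s-p_s|^2. \tag{19}$$

The sequence $\theta_t=\lg(N/Z_t)$ obeys

$$\theta_t=F_{s_t}(\theta_{t-1}),\qquad F_s(\theta)=\theta+\alpha_s+\varepsilon_s(\theta),$$

where $F_s$ is nondecreasing and $F_s(\theta+1)=F_s(\theta)+1$. Modulo $1$ this is a finite Markov chain, because each $Z_t$ is a power of two times an element of $\mathcal X$. Let $\nu$ be the Cesàro limit of its distributions. Then $\nu$ is stationary, and (18) gives

$$\Delta=\int d(\theta)\,\nu(d\theta). \tag{20}$$

Thus the loss is an average of $D(p\|r(\theta))$, and the counts prescribe $r$ only at $\theta=0$.

### 4.2 Average code length of order-preserving tANS

**A. Construction of a table.** Let $N\ge\delta^{-2}$ and $\eta=\delta/\min_sp_s<1/3$. On $[N,2N]$, define

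$$h(x)=\Big(N-\frac{x-N}\eta\Big)^++\Big(2N-\frac{2N-x}\eta\Big)^+,\qquad g_s(x)=p_sx+(q_s-p_s)h(x).$$

Each $g_s$ is nondecreasing from $N_s$ to $2N_s$, and $\sum_sg_s(x)=x$. Assign the states to the pairs $(s,y)$ in increasing order of the key $\min\{x:g_s(x)=y+1\}$. This table is order-preserving. Away from the ends of $\mathcal X$ it places $(s,y)$ near $y/p_s$, as Duda's tuned table does [7].

If $t$ is the key of the $j$-th pair, then $g_s(t)-1\le n_s(N+j)\le g_s(t)$ for all $s$. Summing over $s$ gives $|N+j-t|\le\sigma$, and hence $n_s=g_s+O(1)$. Since $1/N\le\delta^2$, it follows that

$$\varepsilon_s(\theta)=\lambda_s\psi(\theta)+O(\delta^2),\qquad\lambda_s=\frac{p_s-q_s}{p_s\ln2}. \tag{21}$$

Here $\psi$ is $h(x)/x$ regarded as a periodic function of $\theta$. It takes values in $[0,1]$ and vanishes for $\|\theta\|>2\eta$. Putting $\omega=\int\psi\,d\nu$, we obtain from (19)–(21) that

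$$\Delta\lesssim\delta^2\omega+\delta^4. \tag{22}$$

**B. Upper bound in (4).** To bound $\omega$, we first show that each $F_s$ nearly preserves $\nu$. For a signed measure $\mu$ on $\mathbb R/\mathbb Z$, let

$$\mathcal E(\mu)=\sum_{j\ne0}\frac{|\hat\mu(j)|^2}{(2\pi j)^2}=\iint b(\theta-\theta')\,d\mu\,d\mu,$$

where $b$ is periodic and $b(t)=(t^2-t+\frac16)/2$ on $[0,1]$. If $t=\theta-\theta'\in[0,1]$, then $F_s(\theta)-F_s(\theta')\in[0,1]$ by monotonicity. Therefore

$$\begin{aligned}
\sum_sp_sb\big(F_s(\theta)-F_s(\theta')\big)-b(t)
&=(t-\tfrac12)\big(d(\theta)-d(\theta')\big)+\tfrac12\sum_sp_s\big(\varepsilon_s(\theta)-\varepsilon_s(\theta')\big)^2\\
&\lesssim d(\theta)+d(\theta').
\end{aligned}$$

Let $\nu_s$ be the image of $\nu$ under $F_s$. Since $\sum_sp_s\nu_s=\nu$, integration gives

$$\sum_sp_s\mathcal E(\nu_s-\nu)=\sum_sp_s\mathcal E(\nu_s)-\mathcal E(\nu)\lesssim\Delta.$$

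For a periodic Lipschitz function $f$, define $\Lambda_s(f)=\int[f(F_s(\theta))-f(\theta+\alpha_s)]\,d\nu$. The Cauchy–Schwarz inequality for Fourier coefficients now yields

$$\Lambda_s(f)=\int[f(\theta)-f(\theta+\alpha_s)]\,d\nu+O\big(\sqrt\Delta\,\|f'\|_{L^2}\big). \tag{23}$$

Fix a symbol $s^*$ with $\alpha_{s^*}\notin\mathbb Z$. When (23) is applied to $f-f(\cdot+\alpha_{s^*})$, the integral on its right side is symmetric in $s$ and $s^*$. Hence

$$\Lambda_s\big(f-f(\cdot+\alpha_{s^*})\big)-\Lambda_{s^*}\big(f-f(\cdot+\alpha_s)\big)=O\big(\sqrt\Delta\,\|f'\|_{L^2}\big). \tag{24}$$

Choose a constant $c_0$ with $2\eta+\max_{s,\theta}|\varepsilon_s(\theta)|\le c_0\delta$. Let $f$ have slope $1$ within distance $c_0\delta$ of $\alpha_s+\alpha_{s^*}$ modulo $1$, slope $-1$ at distances between $c_0\delta$ and $2c_0\delta$, and slope $0$ elsewhere. Then $\|f'\|_{L^2}\lesssim\sqrt\delta$. For small $\delta$, the slope of $f$ is $0$ within $c_0\delta$ of $\alpha_s$, and it is $\mathbf 1[\alpha_s\in\mathbb Z]$ within $c_0\delta$ of $\alpha_{s^*}$. Substituting (21) into (24), we obtain for every $s$ that

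$$\omega\big(\lambda_s-\lambda_{s^*}\mathbf 1[\alpha_s\notin\mathbb Z]\big)=O\big(\sqrt{\delta\Delta}+\delta^2\big).$$

Average this relation with weights $p_s$. Since $\sum_sp_s\lambda_s=0$, the same bound holds for $\omega\lambda_{s^*}$, and therefore for every $\omega\lambda_s$. As $\max_s|\lambda_s|\ge\delta$, we have $\delta\omega\lesssim\sqrt{\delta\Delta}+\delta^2$. Then (22) gives $\Delta\lesssim\sqrt{\delta^3\Delta}+\delta^3$, that is, $\Delta\lesssim\delta^3$.

**C. Lower bound in (4).** Consider any $N$ and any order-preserving table. We assume that

$$|1-\varphi(j)|\gtrsim j^{-3/4}\qquad(j\ge1), \tag{25}$$

which is verified for almost every $p$ in paragraph D.

For unit complex numbers $z,z'$, we have $|1-z|^2=2\,\mathrm{Re}(1-z)$ and

$$1-z\bar z'=(1-z)+(1-\bar z')-(1-z)(1-\bar z').$$

Taking expectations and using the Cauchy–Schwarz inequality, we see that $|1-\varphi(j)|\le t$ and $|1-\varphi(j')|\le t$ imply $|1-\varphi(j-j')|\le4t$. By (25), the integers $j$ with $|1-\varphi(j)|\le t$, which include $0$, are spaced $\gtrsim t^{-4/3}$ apart. So $O(Mt^{4/3})$ of them lie in $[1,M]$. Summing over $t=2,1,\frac12,\dots$ gives

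$$\sum_{j=1}^M\frac1{|1-\varphi(j)|}\lesssim M. \tag{26}$$

Let $\zeta(\theta)=(1-4\|\theta\|/\delta)^+$. Its mean is $\delta/4$, and $|\hat\zeta(j)|\lesssim\min\{\delta,1/(\delta j^2)\}$. By (26), the function

$$f(\theta)=\sum_{j\ne0}\frac{\hat\zeta(j)}{1-\varphi(j)}e^{2\pi ij\theta}$$

is bounded independently of $\delta$. It satisfies $\sum_sp_sf(\theta+\alpha_s)=f(\theta)+\delta/4$ whenever $\|\theta\|>\delta/4$. By optional stopping, the unperturbed walk $\theta_0+\alpha_{s_1}+\dots+\alpha_{s_t}$ enters $\{\|\theta\|\le\delta/4\}$ in expected time $O(1/\delta)$, from any $\theta_0$. Hence it does so by some time $n=O(1/\delta)$ with probability at least $1/2$.

Now start the chain $\theta_t$ from $\nu$. It differs from the unperturbed walk by $\sum_{i\le t}\varepsilon_{s_i}(\theta_{i-1})$. By (19) and (20), up to time $n$ this difference is the sum of a martingale with variance $O(n\Delta)$ and an increasing process with mean at most $n\Delta$. By Doob's and Markov's inequalities, its absolute value exceeds $\delta/4$ at some time $t\le n$ with probability $O(n\Delta/\delta^2)$.

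On the other hand, $r(0)=q$ and $|r_s'|\le1$ imply that $d(\theta)\gtrsim\delta^2$ for $\|\theta\|\le\delta/2$. By (20), the chain visits this set by time $n$ with probability $O(n\Delta/\delta^2)$.

If the unperturbed walk enters $\{\|\theta\|\le\delta/4\}$ by time $n$, one of these two events occurs. Therefore $1\lesssim n\Delta/\delta^2$, that is, $\Delta\gtrsim\delta^3$.

**D. Validity of (25) for almost every source.** Since $\varphi(j)\ne1$, it suffices to consider large $j$. Taking real parts gives

$$|1-\varphi(j)|\gtrsim\max_s\|j\alpha_s\|^2. \tag{27}$$

For $\sigma\ge3$, we use the following theorem of Kleinbock and Margulis [11], stated in its simultaneous form. Let $1,f_1,\dots,f_\sigma$ be real analytic and linearly independent over $\mathbb R$ on a connected open set. Then, at almost every point and for every $\epsilon>0$, only finitely many $j\ge1$ satisfy $\max_s\|jf_s\|\le j^{-1/\sigma-\epsilon}$.

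The functions $1$ and $\alpha_s$, $s\in\mathcal S$, are linearly independent on the open simplex, as is seen by letting one $p_s$ tend to $0$. Since $2/\sigma<3/4$, (27) implies (25) almost everywhere.

For $\sigma=2$, write $\alpha_2=\Gamma(\alpha_1)$ with $\Gamma(t)=-\lg(1-2^{-t})$. Then $\Gamma'(\alpha_1)=-p_1/p_2$ and $\Gamma''>0$. We use the following consequence of Vaughan and Velani [12]; see also [13, Theorem 4]. If $\Gamma''$ is continuous and nonzero on a compact interval, there are $O(M^{4/3})$ integer pairs $(a,j)$ with $1\le j\le2M$, $a/j$ in the interval, and $\|j\Gamma(a/j)\|<M^{-2/3}$.

Restrict $\alpha_1$ to a compact subinterval of $(0,\infty)$, on which the constants below are uniform. Suppose that $|1-\varphi(j)|\le M^{-3/4}$ for some $M<j\le2M$. Write $j\alpha_s=a_s+t_s$, where $a_s$ is the nearest integer. By (27), $t_s=O(M^{-3/8})$, and the imaginary part of $\varphi(j)$ gives $p_1t_1+p_2t_2=O(M^{-3/4})$. Taylor's formula then yields

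$$j\Gamma(a_1/j)=a_2+\frac{p_1t_1+p_2t_2}{p_2}+O(t_1^2/j)=a_2+O(M^{-3/4}).$$

For large $M$, there are thus $O(M^{4/3})$ possible pairs $(a_1,j)$. Each confines $\alpha_1$ to an interval of length $O(M^{-11/8})$, so the exceptional set has measure $O(M^{-1/24})$. The Borel–Cantelli lemma along $M=2,4,8,\dots$ proves (25) almost everywhere. This completes the proof of (4).

**Remark 4.** For almost every $p$, both (3d) and (4) apply to all $q\ne p$ sufficiently close to $p$. With such counts, sorted tables approach the entropy at rate $O(N^{-2})$, whereas order-preserving tables stay a positive distance above it for all $N$.

## 5. Conclusions

We determined how far the term $D(p\|q)$ in the tANS bounds of [1] can be reduced by the choice of table, for fixed $p$ and $q$ and large $N$. With arbitrary bijections, it is replaced by $\max\{0,\bar\ell-H(p)\}$. With order-preserving tables, it is replaced by a quantity of order $\delta^3$, for almost every source and small $\delta$.

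Our tables depend on $p$ and must be known to the decoder, so these results do not give a universal code. The orders in (3a) and (3b) are exact, but (3c) and (3d) are proved only as upper bounds. Sorted tables were obtained from a fixed-point theorem, and we did not study the cost of computing them.
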